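\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{The Disclosure Cost of Hiding Many Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender can learn a user's tastes without learning her private attributes, provided that it first discloses part of its model. Ioannidis et al.\ showed how to do this with their midpoint protocol, and asked whether approximate privacy would permit a smaller disclosure. How much can be saved if the parties may also interact freely? We study this question for $k$ binary attributes, $n$ rated items and $d\geq2$ latent features, with Gaussian item profiles, Gaussian noise and computationally unbounded parties. We require a mean square error within a constant factor of least squares, and privacy up to a small constant in total variation. Once $2^k$ and $n$ exceed a constant, every such protocol must disclose $\Omega(\min\{2^k,n\})$ bits of information, \emph{regardless of the number of rounds}. For fixed $d$ this is tight up to polylogarithmic factors in $n$. For $\log_2n\le k\le n$ and $n\geq 2d+2$, the least disclosure is $n\min\{k,d\}$ up to a logarithmic factor. Logarithmically many attributes thus force the recommender to give away about as much as all of its item biases or all of its latent item profiles.
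\end{abstract}

\section{Introduction}

Ratings reveal more than preferences. A single record of ``likes'' can predict a person's gender, politics, religion and many other traits \cite{kosinski}. A user who worries about one of these inferences is likely to worry about several. She would like the \emph{analyst} who runs a recommendation service to learn her tastes, and to learn none of these traits.

Ioannidis, Montanari, Weinsberg, Bhagat, Fawaz and Taft \cite{source} observed that this protection has a cost for the analyst. The user does not know how her attributes affect her ratings, so the analyst must reveal some of its proprietary model. In their \emph{midpoint protocol} (MP), it announces the bias that each attribute adds to each item, and the user subtracts her biases before responding. For one attribute, they prove that this disclosure is minimal among perfectly private, optimally accurate protocols in which the analyst speaks once, item by item. They close by asking whether less would do under approximate privacy.

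To see what is at stake, suppose that there are $n$ items, $k$ binary attributes and $d$ latent features. The analyst has two simple options. It can run MP and give away $kn$ biases. Alternatively, it can give away the $dn$ latent coordinates, with a few corrections, and let the user estimate her own profile. Either option exposes an entire part of the model. One might hope to avoid both through a long dialogue, in which the user does most of the talking and the analyst supplies an occasional hint. \emph{How much can such a dialogue save?}

We show that the answer is governed by the number $2^k$ of user types that must be kept indistinguishable. Our results concern Gaussian noise and Gaussian item profiles, with disclosure measured by mutual information (Section~\ref{sec:model}). They are as follows.

\begin{itemize}
\item We prove a lower bound for \emph{all} interactive protocols (Theorem~\ref{thm:lower}). Suppose that $d\ge2$, that $2^k$ and $n$ exceed a constant, and that the protocol has error $O(d/n)$ and leaks at most a small constant in total variation. Then it discloses
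\[
\Omega\big(\min\{\,d2^k,\ dn,\ n\max(1,k/\log n)\,\}\big)
\]
bits. Neither the number of rounds nor the length of the user's messages is restricted.

\item We give protocols that nearly meet this bound when $k\le n$ and $n\ge2d+2$ (Theorem~\ref{thm:upper}). For fixed $d$, the least disclosure is $\min\{2^k,n\}$ up to polylogarithmic factors in $n$. For $k\geq\log_2n$, one of the two simple options is optimal up to a factor $O(\log^2n)$. In particular, this is true of a quantized MP when $\log_2n\le k\le d$.

\item We extend the lower bound to a much weaker privacy requirement (Section~\ref{sec:ext}). Let $d\ge2$, and let an accurate protocol disclose $C$ bits, with $C$ and $k$ at most a small multiple of $n$. For some latent profile, the analyst can then guess \emph{all $k$ attributes simultaneously} with probability $\Omega(1/(1+C/d))$.
\end{itemize}

We know of no earlier lower bound on disclosure in this problem that allows arbitrary interaction. Its exponential growth is not explained by counting parameters: the least squares estimate depends on the biases through only $dk$ numbers. The cause is geometric. Different types explain the same conversation by nearly orthogonal noise vectors, and the analyst must pay for each of these directions, until they fill $\R^n$.

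\section{Related Work}

\noindent\textbf{Disclosure by the Analyst.}
The closest work is \cite{source}, from which we take the rating model, the three competing goals and the benchmark MP. It extends MP to several features \cite[Sec.~6.4]{source}, but proves minimality for a single one, through a partial order on item-wise disclosures. Deng et al.~\cite{deng} also use mutual information to measure what a server reveals about its model. They study inner products with quantized weights in protocols with one query and one answer, and measure the user's privacy by the number of projections she sends. Benhamouda and Joye \cite{bj} let a user learn her own profile with essentially no other disclosure, under cryptographic assumptions. Our bounds concern information-theoretic privacy, and do not apply to such protocols.

\smallskip\noindent\textbf{Private Two-Party Computation.}
A single server must send its whole database to a user who retrieves one record in perfect privacy \cite{pir}. That bound relies on the records being independent. Here the $2^k$ mean rating vectors span at most $k+1$ dimensions, and all types should produce the same estimate. Lower bounds on the error of differentially private two-party protocols are known for inner products \cite{mcgregor} and for vertically partitioned regression \cite{auddy}. These protect individual entries of both inputs. We protect a latent attribute, and bound the information revealed by one party.

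\smallskip\noindent\textbf{Communication Complexity.}
Estimating a profile at the rate $1/\sqrt n$ resembles the Gap-Hamming problem. We borrow a central idea of Chakrabarti and Regev \cite{cr}, developed further in \cite{vidick,sherstov}: an inner product keeps its variance on a rectangle if one side is large and the other contains many nearly orthogonal vectors. Hadar et al.~\cite{hadar} bound the Fisher information of interactive protocols for estimating a correlation, and we follow them in passing from Fisher information to risk. These results charge \emph{both} parties for what they send. Our user speaks for free, so her side of a rectangle can be tiny. Our main task is to derive the required orthogonality from privacy.

\section{Technical Background}

\subsection{Ratings and the Midpoint Protocol}

The analyst holds latent item profiles $V\in\R^{n\times d}$ and biases $B\in\R^{n\times k}$. The user has a latent profile $x\in\R^d$ and a private \emph{type} $a\in\{-1,+1\}^k$. Her ratings are
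\begin{equation}\label{eq:model}
r=Vx+Ba+z,\qquad z\sim\cN(0,\id_n).
\end{equation}
She knows $a$ and $r$, and neither party knows $x$. In MP, the analyst sends $B$, receives $r-Ba$, and applies least squares. The response is independent of $a$, and the mean square error is $\tr[(V^\sT V)^{-1}]$. If $V$ has independent standard Gaussian entries and $n\ge d+2$, this error has expectation $d/(n-d-1)$.

\subsection{Two Standard Inequalities}

Logarithms are natural unless marked otherwise. If $X'$ is distributed as $X$ and is independent of $Y$, the Donsker--Varadhan formula gives, for $f$ bounded above,
\begin{equation}\label{eq:dv}
\E f(X,Y)\le I(X;Y)+\E\log\E\big[e^{f(X',Y)}\mid Y\big].
\end{equation}
We also use the van Trees inequality \cite{gill}, in the following form. Consider a family of densities, absolutely continuous in a parameter $\varphi\in[-\pi/2,\pi/2]$, whose score has mean zero and second moment $J(\varphi)$. If $\varphi$ has density $\frac2\pi\cos^2\varphi$, every estimator satisfies
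\begin{equation}\label{eq:vt}
\E(\hat\varphi-\varphi)^2\geq 1/(\E J(\varphi)+4).
\end{equation}

\section{Modeling Interactive Disclosure}\label{sec:model}

\subsection{An Interactive Learning Protocol}

The parties have public coins $\omega$, as well as private coins, and exchange finite binary strings. Each message may depend on the sender's input and coins and on all earlier messages. The exchange must end with probability one on every input. We denote its transcript by $T$. The analyst then outputs an estimate $\hat x(V,B,\omega,T)$. Both parties follow the protocol, and have unlimited computing power.

Fix $\omega$, and collect the probabilities of the messages according to their sender. This gives the usual factorization
\begin{equation}\label{eq:rect}
\Pm(T=t\mid V,B,a,r)=\alpha_t(V,B)\,\psi_t(a,r),\qquad \sum_t\alpha_t(V,B)\,\psi_t(a,r)=1,
\end{equation}
with nonnegative factors, for all values of the arguments. Our lower bound uses no other structural property of a protocol.

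\subsection{Three Measures of a Protocol}

\begin{definition}
A protocol is \emph{$\eps$-private} if, for all $V,B,x$ and all types $a,a'$, the laws of $(\omega,T)$ under $a$ and under $a'$ are within total variation distance $\eps$.
\end{definition}

Setting $\eps=0$ gives perfect privacy. A protocol whose probabilities change by a factor of at most $e^\eps$, as suggested in \cite{source}, is also $\eps$-private. The lower bound therefore covers both notions.

In the next two definitions, $V$ and $B$ have independent standard Gaussian entries. This prior represents what an outsider knows about the model.

\begin{definition}
A protocol is \emph{$K$-accurate} if $\E\|\hat x-x\|^2\le Kd/n$ for all $x$ and $a$.
\end{definition}

For $n\gg d$, this permits about $K$ times the error of MP. The requirement is only on average over the item profiles.

\begin{definition}
The \emph{disclosure} of a protocol is $\sup_{x,a}I(V,B;T\mid r,\omega)$.
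\end{definition}

Intuitively, this is what the conversation teaches the user about the model, beyond what her own ratings tell her. It never exceeds the expected number of bits in a prefix-free encoding of the analyst's messages. It can be far smaller than the number of rounds, since a predictable reply such as ``continue'' costs almost nothing.

\section{The Least Disclosure}\label{sec:main}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$, and for each $K\geq1$ a constant $L_0(K)$, such that the following holds. Let $d\geq2$, $\min\{2^k,n\}\geq L_0(K)$ and $\eps\le1/(480K)$. Under model \eqref{eq:model}, every $\eps$-private, $K$-accurate protocol has disclosure at least
\[
\frac{c}{K^2}\,\min\Big\{d2^k,\ dn,\ n\max\Big(1,\frac{k}{\log_2n}\Big)\Big\}.
\]
\end{theorem}

Each term in the minimum corresponds to a protocol. We construct these in Appendix~\ref{app:upper}.

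\begin{theorem}\label{thm:upper}
Let $d,k\le n$ and $\eps,\gamma\in(0,1/2]$. Under model \eqref{eq:model}, each disclosure below is achieved by an $\eps$-private protocol whose mean square error is at most $(1+\gamma)\tr[(V^\sT V)^{-1}]$ for every $V$ of rank $d$ and all $B,x,a$:
\begin{enumerate}
\item $O\big(kn\log\frac{n}{\eps\gamma}\big)$, by quantizing the biases;
\item $O\big(dn\log\frac1\gamma+dk\log\frac{n}{\eps\gamma}\big)$, by quantizing the latent profiles;
\item $2^k\poly(d,k,1/\eps,1/\gamma,\log n)$, through interaction.
\end{enumerate}
\end{theorem}

These protocols are $3$-accurate when $n\ge2d+2$, so the two theorems combine as follows.

\begin{corollary}
Fix $0<\eps\le1/1440$. Let $d\geq2$, $n\geq2d+2$, $k\le n$ and $\min\{2^k,n\}\ge L_0(3)$. Let $C^*$ be the infimum of the disclosure over $\eps$-private, $3$-accurate protocols.
\begin{enumerate}
\item For fixed $d$, $\ \Omega(\min\{2^k,n\})\le C^*\le\min\{2^k,n\}(\log n)^{O(1)}$.
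\item For fixed $d$ and $\log_2n\le k\le n/\log n$, $\ C^*=\Theta(n)$.
\item For all $d$ and $k\geq\log_2n$, $\ \Omega(n\min\{d,k\}/\log n)\le C^*\le O(n\min\{d,k\}\log n)$.
\end{enumerate}
\end{corollary}

The first statement shows that interaction brings large savings when there are few attributes, and that each further attribute removes about half of the advantage. The other two show that it is essentially gone at $k=\log_2n$. From that point on, a single message from the analyst is nearly optimal.

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof rests on a bound for the Fisher information in one direction. In the lemma below, $v$ is the change in the mean ratings caused by moving $x$ in that direction.

\begin{lemma}\label{lem:main}
Let $u\sim\cN(\mu,w\,\id_n)$ with $w\geq1$, let $v,z,b_1,\dots,b_\ell\sim\cN(0,\id_n)$, and let $a$ be uniform in $\{-1,+1\}^\ell$, all independent. Write $b=(b_1,\dots,b_\ell)$, $s_a=u+\sum_ja_jb_j$ and $r=s_a+z$. Suppose that a discrete variable $T$ satisfies
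\[
\Pm(T=t\mid u,b,v,a,z)=\alpha_t(u,b,v)\,\psi_t(a,r),
\]
where $\alpha_t,\psi_t\geq0$ and $\sum_t\alpha_t\psi_t=1$ for all values of the arguments. Let $\cO=(T,u,b)$, let $p(\cdot)$ be the law of $a$ given $\cO$, and put
\[
\xi=\E[z\mid\cO],\qquad I_v=I(v;T\mid u,b),\qquad I_b=I(b;T\mid a,s_a).
\]
Then, for every $D>0$,
\begin{equation}\label{eq:main}
\frac{\E\ip v\xi^2}{n}\le\frac{2I_v+\log(1+D)}{D}+\E\min\{1,2Dp(a)\}+\frac{8D+32I_b+96\ell+4\sqrt n}{n}.
\end{equation}
\end{lemma}

The right-hand side is small if $D$ can be chosen well above the disclosure, and well below both $n$ and the number of plausible types. We prove the lemma in Section~\ref{sec:lemma}, and first deduce the theorem. Let $C$ be the disclosure, let $a$ be uniformly random, and set
\[
\eta=1/(30K),\qquad h=\lfloor d/2\rfloor,\qquad L=\min\{2^k,n\}.
\]

\head{Accuracy.}
For $\varphi\in[-\pi/2,\pi/2]^h$, let $x(\varphi)=(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_h,\sin\varphi_h)$, with a zero appended if $d$ is odd. Put $v_i=V\,\partial x/\partial\varphi_i$. These derivatives of $x$ are orthonormal and orthogonal to $x$. Hence, for fixed $\varphi$, the $v_i$ are independent standard Gaussian vectors, independent of $Vx\sim\cN(0,h\,\id_n)$.

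By \eqref{eq:rect}, the likelihood of the analyst's observation is
\[
\alpha_T(V,B)\,2^{-k}\sum_a\E_z\,\psi_T\big(a,Vx(\varphi)+Ba+z\big).
\]
It is smooth in $\varphi$. Differentiating the Gaussian density shows that the score for $\varphi_i$ is $\E[\ip{v_i}{z}\mid V,B,\omega,T]$. Let $J_i(\varphi)$ be its second moment.

Define $\hat\varphi_i$ by the point of the half circle nearest to $(\hat x_{2i-1},\hat x_{2i})$. Passing to this point at most doubles the error, and an arc is at most $\pi/2$ times its chord. Thus $\|\hat\varphi-\varphi\|^2\le\pi^2\|\hat x-x\|^2$. Draw the $\varphi_i$ independently from the prior in \eqref{eq:vt}, and apply that inequality to each coordinate with the others fixed. By Jensen's inequality,
\[
\frac{\pi^2Kd}{n}\geq\frac{h}{h^{-1}\sum_i\E J_i(\varphi)+4}.
\]
Since $d\le3h$ and $3\pi^2<30$, there is a $\varphi$ with
\begin{equation}\label{eq:fisher}
\frac1h\sum_{i=1}^hJ_i(\varphi)\geq\eta n-4.
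\end{equation}
We fix this $\varphi$, and $x=x(\varphi)$, from now on.

\head{Groups of Attributes.}
Let $\ell=\min\{k,\lceil\log_2n\rceil\}$ and $q=\lfloor k/\ell\rfloor$, so that $2^\ell\geq L$. Choose disjoint sets $G_1,\dots,G_q$ of $\ell$ attributes each. For $i\le h$ and $G=G_j$, condition on
\[
Z_j=(\omega,\ a_{G^c},\ B_{G_1},\dots,B_{G_{j-1}}),
\]
and take $u=Vx+B_{G^c}a_{G^c}$, $b=B_G$ and $v=v_i$, with $a_G$ as the type. The hypotheses of Lemma~\ref{lem:main} hold with $w\geq h$. The analyst's factor is the conditional expectation of $\alpha_t(V,B)$ given $(u,b,v,Z_j)$.

Given $(V,B,\omega,T,a_{G^c})$, the law of $(a_G,z)$ is its prior reweighted by $\psi_T(a,r)$. This law depends only on $(T,u,b,Z_j)$. Therefore $p$ and $\xi$ are unchanged if we condition on all of $(V,B,\omega,T,a_{G^c})$. In particular, Jensen's inequality gives $J_i\le\E\ip{v_i}{\xi}^2$.

\head{Disclosure.}
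Write $I_v(i,j)$ and $I_b(j)$ for the two information terms, averaged over $Z_j$. We use the chain rule, and the fact that $I(X;T\mid Y)\le I(X;T\mid Y,Y')$ when $X$ and $Y'$ are independent given $Y$. For each $j$,
\[
\sum_iI_v(i,j)\le I(v_1,\dots,v_h;T\mid u,b,Z_j,a_G,z)\le I(V,B;T\mid a,r,\omega)\le C.
\]
In the second step, $z$ can be replaced by $r$ in the conditioning, and every variable other than $T$, $r$ and $\omega$ is a function of $(V,B,a)$. Similarly, with $s=Vx+Ba$,
\[
\sum_jI_b(j)\le I(B;T\mid a,s,\omega)\le I(B;T\mid a,s,z,\omega)\le I(V,B;T\mid a,r,\omega)\le C.
\]

\head{Privacy.}
Fix $V,B,a_{G^c}$. Let $P$ be the law of $(\omega,T)$ for one value of $a_G$, and let $\bar P$ be the average of these laws over all values. The event $A=\{p(a_G)>2^{1-\ell}\}$ is the event $\{dP/d\bar P>2\}$. Hence $P(A)/2\le P(A)-\bar P(A)\le\eps$, and so
\[
\E\min\{1,2Dp(a_G)\}\le2\eps+4D/L.
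\]

\head{Combining the Bounds.}
Average \eqref{eq:main} over $Z_j$, $i$ and $j$. By \eqref{eq:fisher} and $L\le n$,
\[
\eta\le\frac{2C}{hD}+\frac{32C}{qn}+2\eps+\frac{12D}{L}+\Big[\frac{\log(1+D)}{D}+\frac{96\ell+4\sqrt n+4}{n}\Big].
\]
Take $D=\eta L/96$. The third and fourth terms are each at most $\eta/8$. The bracket is at most $\eta/4$ once $L\geq L_0(K)$. So one of the first two terms is at least $\eta/4$, that is,
\[
C\geq\min\{\eta^2hL/768,\ \eta qn/128\}.
\]
The theorem follows, since $h\geq d/3$ and $q\geq\max\{1,k/(4\log_2n)\}$.\qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

We may assume that $I_v$ and $I_b$ are finite. Put $\lambda=D/n$ and $\Sigma=\E[zz^\sT\mid\cO]$. For positive semidefinite $X$, let
\[
\Phi(X)=\log\det(\id+X).
\]
We have $\log(1+\tr X)\le\Phi(X)\le\tr X$, and $\Phi(X)$ is close to $\tr X$ when the trace is spread over small eigenvalues. We first show that the Fisher information is small if $\lambda\Sigma$ is spread out in this sense. We then show that different types contribute almost additively to $\Phi(\lambda\Sigma)$.

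\head{Reduction to a Determinant.}
Given $(\cO,v)$, the law of $(a,z)$ is its prior reweighted by $\psi_T(a,s_a+z)$. Thus $v$ and $z$ are independent given $\cO$. They are also independent unconditionally. With $\Gamma=\Sigma-\xi\xi^\sT$, these two facts give
\[
n=\E\ip vz^2=\E\,v^\sT\Sigma v=\E\ip v\xi^2+\E\,v^\sT\Gamma v.
\]
A standard Gaussian $v'$ satisfies $\E\exp(-\frac\lambda2v'^\sT\Gamma v')=\exp(-\frac12\Phi(\lambda\Gamma))$ for fixed $\Gamma$. Since $I(v;\cO)=I_v$, inequality \eqref{eq:dv} yields $\lambda\,\E\,v^\sT\Gamma v\geq\E\Phi(\lambda\Gamma)-2I_v$. Moreover, $\Phi(\lambda\Sigma)\le\Phi(\lambda\Gamma)+\log(1+\lambda\|\xi\|^2)$ and $\E\|\xi\|^2\le n$. Hence
\begin{equation}\label{eq:det}
\lambda\,\E\ip v\xi^2\le\lambda n-\E\Phi(\lambda\Sigma)+2I_v+\log(1+D).
\end{equation}

\head{A Tree of Types.}
Arrange the types as the leaves of a binary tree. A node $c$ at depth $j$ is the set of types with a given prefix $(c_1,\dots,c_j)$. The means $s_a$, $a\in c$, are determined by
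\[
F_c=\Big(u+\sum_{i\le j}c_ib_i,\ b_{j+1},\dots,b_\ell\Big).
\]
For each fixed $t$, define the following functions of $F_c$:
\begin{gather*}
\alpha_t(c)=\E[\alpha_t(u,b,v)\mid F_c],\qquad
\beta_t(c)=\frac1{|c|}\sum_{a\in c}\E_z\psi_t(a,s_a+z),\\
\Sigma_t(c)=\frac{1}{|c|\,\beta_t(c)}\sum_{a\in c}\E_z\big[zz^\sT\psi_t(a,s_a+z)\big],
\end{gather*}
with $\Sigma_t(c)=0$ if $\beta_t(c)=0$. Averaging the identity $\sum_t\alpha_t\psi_t=1$ gives
\begin{equation}\label{eq:norm}
\sum_t\alpha_t(c)\psi_t(a,r)=1\ \text{ for every }(a,r),\qquad\sum_t\alpha_t(c)\beta_t(c)=1.
\end{equation}
The posterior mass $p(c)$ is proportional to $|c|\beta_T(c)$. Let
\[
X_c=\lambda\,\E[zz^\sT\one\{a\in c\}\mid\cO]=\lambda\,p(c)\,\Sigma_T(c),\qquad W_c=X_c(\id+X_c)^{-1}.
\]
The matrix $X_c$ equals $\lambda\Sigma$ at the root, and at each internal node it is the sum of the matrices of the two children.

For positive semidefinite $X,Y$ and $W=X(\id+X)^{-1}$, we have
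\begin{equation}\label{eq:add}
\Phi(X+Y)\geq\Phi(X)+\Phi(Y)-\tr(YW).
\end{equation}
Indeed, let $Z=Y^{1/2}WY^{1/2}$, so that $0\preceq Z\preceq Y$. Then $\Phi(X+Y)-\Phi(X)=\Phi(Y-Z)$, and concavity gives $\Phi(Y)\le\Phi(Y-Z)+\tr[(\id+Y-Z)^{-1}Z]\le\Phi(Y-Z)+\tr Z$.

For a node $c$ other than the root, let $c'$ be its sibling. Let $H_c$ be the event that $c$ is the heavier of the two, i.e., that $p(c)>p(c')$, with ties broken by a fixed rule. Apply \eqref{eq:add} at every internal node, with the heavier child as $X$. This gives
\begin{equation}\label{eq:tree}
\E\Phi(\lambda\Sigma)\geq\sum_{\text{leaves }c}\E\Phi(X_c)-\lambda S,\qquad
S=\sum_{c\neq\text{root}}\E\big[\one_{H_c}\one\{a\in c'\}\,z^\sT W_cz\big].
\end{equation}
The sum $S$ measures how well the directions favored by one set of types align with the noise of a user \emph{outside} that set.

\head{Overlap Between Siblings.}
We claim that
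\begin{equation}\label{eq:S}
S\le8D+32I_b+96\ell.
\end{equation}
Fix a node $c$ at depth $j\geq1$, with parent $\bar c$. Given $F_c$, the vector $b_j$ is Gaussian with covariance $(1-\frac1{w+j})\id$. Put
\[
\tau^2=4\Big(1-\frac1{w+j}\Big)\geq2,\qquad
g=-\frac{2c_j}{\tau}\big(b_j-\E[b_j\mid F_c]\big),\qquad
g'=\frac{g-\tau z}{\sqrt{1+\tau^2}}.
\]
Then $g$ is standard Gaussian and independent of $F_c$, and the pair $(F_c,g)$ carries the same information as $F_{\bar c}$. For $a\in c'$, the ratings $r$ equal $\tau g+z$ plus a function of $(F_c,a)$. So, for such $a$, the vector $g'$ is standard Gaussian given $(F_c,a,r)$. Since $z=(g-\sqrt{1+\tau^2}\,g')/\tau$, the Cauchy--Schwarz inequality gives
\[
z^\sT W_cz\le2\big(g^\sT W_cg+g'^\sT W_cg'\big).
\]

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\Sigma_t(c)$, ordered by decreasing eigenvalue and chosen as a measurable function of $(t,F_c)$. Define
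\[
\Xi_t(y)=\max_{0\le m\le n}\sum_{i\le m}\big(\ip y{e_i}^2-2\big).
\]
For $t=T$, the matrix $W_c$ is diagonal in this basis, with nonincreasing entries in $[0,1]$. Summation by parts gives $y^\sT W_cy\le2\tr W_c+\Xi_T(y)$. Therefore
\begin{equation}\label{eq:split}
z^\sT W_cz\le8\tr X_c+2\,\Xi_T(g)+2\,\Xi_T(g').
\end{equation}
For a fixed basis and a standard Gaussian $y$, we have $\E\exp((\ip y{e_i}^2-2)/4)=\sqrt{2/e}<1$. The maximal inequality for nonnegative supermartingales gives $\Pm(\Xi_t(y)\geq\theta)\le e^{-\theta/4}$ for $\theta\ge0$, and hence
\begin{equation}\label{eq:mgf}
\E\,e^{\Xi_t(y)/8}\le2.
\end{equation}

The actual basis depends on the transcript, and thereby on $g$ and $g'$. We remove this dependence by changing measure. Let
\[
\Lambda_c=\log\frac{\alpha_T(\bar c)}{\alpha_T(c)},
\]
which is almost surely finite. Given $(F_{\bar c},a,z)$ with $a\in\bar c$, the transcript equals $t$ with probability $\alpha_t(\bar c)\psi_t(a,r)$. Thus
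\begin{equation}\label{eq:com1}
\E\big[e^{\Xi_T(g')/8-\Lambda_c}\mid a\in c'\big]\le\E\Big[\sum_t\alpha_t(c)\psi_t(a,r)\,e^{\Xi_t(g')/8}\Bigm|a\in c'\Big]\le2.
\end{equation}
For the last step, condition on $(F_c,a,r)$, and use \eqref{eq:mgf} and then \eqref{eq:norm}. On $H_c$ we have $\beta_T(c')\le\beta_T(c)$, so
\begin{align}
\E\big[\one_{H_c}e^{\Xi_T(g)/8-\Lambda_c}\mid a\in c'\big]
&\le\E\sum_t\alpha_t(c)\beta_t(c')\,\one\{\beta_t(c')\le\beta_t(c)\}\,e^{\Xi_t(g)/8}\notag\\
&\le\E\sum_t\alpha_t(c)\beta_t(c)\,e^{\Xi_t(g)/8}\le2,\label{eq:com2}
\end{align}
where the last step now conditions on $F_c$. Using $\Xi\le8\Lambda_c^++8e^{\Xi/8-\Lambda_c}$ with \eqref{eq:com1} and \eqref{eq:com2}, we get
\begin{align}
\E\big[\one_{H_c}\one\{a\in c'\}(\Xi_T(g)+\Xi_T(g'))\big]
&\le16\,\E\big[\one_{H_c}\,p(c')\,\Lambda_c^+\big]+32\,\Pm(a\in c')\notag\\
&\le16\,\E\big[\one\{a\in c\}\Lambda_c^+\big]+32\,\Pm(a\in c)\notag\\
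&\le16\,\E\big[\one\{a\in c\}\Lambda_c\big]+48\,\Pm(a\in c).\label{eq:node}
\end{align}
The first two lines use that $H_c$ and $\Lambda_c$ are determined by $\cO$, and that $p(c')\le p(c)$ on $H_c$. The third uses $\E[\Lambda_c^-\mid a\in c]\le\E[e^{-\Lambda_c}\mid a\in c]\le1$, which follows from \eqref{eq:norm}.

We now sum over $c\neq\text{root}$. The probabilities $\Pm(a\in c)$ add up to $\ell$. The terms $\Lambda_c$ telescope along the path to the true type:
\[
\sum_c\E\big[\one\{a\in c\}\Lambda_c\big]
=\E\log\frac{\alpha_T(\text{root})\,\beta_T(\{a\})}{\alpha_T(\{a\})\,\beta_T(\{a\})}
=\E\log\frac{\Pm(T\mid u,b,a)}{\Pm(T\mid s_a,a)}=I_b.
\]
Finally, the siblings of the nodes on any one path are disjoint, so their posterior masses add up to at most one. Hence $\sum_cp(c')\tr X_c\le\lambda\tr\Sigma$, which has expectation $D$. Together with \eqref{eq:split} and \eqref{eq:node}, this proves \eqref{eq:S}.

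\head{The Leaves.}
For a leaf $c$, concavity of the logarithm gives
\[
\Phi(X_c)\geq\log(1+\tr X_c)\geq\E\big[\log(1+\lambda p(c)\|z\|^2)\mid\cO,\ a\in c\big].
\]
Since $\log(1+y)\geq y-y\min\{1,y\}$ for $y\geq0$,
\[
\sum_{\text{leaves }c}\E\Phi(X_c)\geq\lambda n-\lambda\,\E\big[\|z\|^2\min\{1,\lambda p(a)\|z\|^2\}\big].
\]
The variable $\|z\|^2$ has mean $n$ and variance $2n$. The last expectation is therefore at most
\[
\sqrt{2n}+n\,\Pm(\|z\|^2>2n)+n\,\E\min\{1,2Dp(a)\}\le4\sqrt n+n\,\E\min\{1,2Dp(a)\}.
\]
Substitute this and \eqref{eq:S} into \eqref{eq:tree}, and the result into \eqref{eq:det}. Dividing by $\lambda n=D$ gives \eqref{eq:main}.\qed

\section{Extension to Weaker Privacy}\label{sec:ext}

So far we have asked that all attributes be nearly invisible. A user might settle for much less, and ask only that the analyst be unlikely to guess her \emph{entire} type. Lemma~\ref{lem:main} makes no privacy assumption, so it applies to this case too.

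\begin{theorem}\label{thm:guess}
For each $K\geq1$ there is a $c_K>0$ such that the following holds. Let $d\geq2$ and $k\le c_Kn$, and consider a $K$-accurate protocol with disclosure $C\le c_Kn$. There are a profile $x$ and a rule $\hat a(V,B,\omega,T)$ such that, for this $x$, a uniform type and Gaussian item profiles,
\[
\Pm(\hat a=a)\geq\frac{c_K}{1+C/d}.
\]
\end{theorem}

\begin{proof}
Choose $x$ as in \eqref{eq:fisher}. Repeat the proof of Theorem~\ref{thm:lower} with all $k$ attributes in a single group, omitting the privacy step. Let $\hat a$ maximize the posterior $p$. Its success probability is $P^*=\E\max_{a'}p(a')\geq\E\,p(a)$. Lemma~\ref{lem:main} gives
\[
\eta\le\frac{2C/h+\log(1+D)}{D}+2DP^*+\frac{8D+32C+96k+4\sqrt n+4}{n}.
\]
Take $D=A(1+C/h)$, with $A=A(K)$ large enough that the first term is at most $\eta/4$. Since $n\geq k/c_K\geq1/c_K$, the last term is at most $\eta/4$ for small enough $c_K$. Hence $P^*\geq\eta/(4D)$.
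\end{proof}

In other words, while the disclosure stays below a small multiple of $n$, the number of types among which a user can hide is at most proportional to $1+C/d$.

\section{Conclusion}

In the Gaussian model with fixed latent dimension $d\ge2$, we have determined up to polylogarithmic factors how much an analyst must disclose to hide $k$ attributes, once $2^k$ and $n$ exceed a constant. Approximate privacy and interaction improve greatly on the midpoint protocol for a few attributes. With $\log_2n$ attributes, a disclosure linear in the number of items is unavoidable.

Some gaps remain. For $k<\log_2n$, our bounds differ by a factor polynomial in $d$ and $\log n$, and we have not determined the dependence on $\eps$. Our argument also needs each attribute to have its own independent bias vector. It does not cover a single real-valued attribute, such as age, whose many values all act through the same vector.

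\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $Q\in\R^{n\times d}$ have orthonormal columns whose span contains that of $V$. Put $\theta=Q^\sT Vx$, so that $Vx=Q\theta$. It suffices to construct an estimate with
\begin{equation}\label{eq:goal}
\E(\hat\theta-\theta)(\hat\theta-\theta)^\sT\preceq(1+O(\gamma))\,\id.
\end{equation}
Indeed, $\hat x=(Q^\sT V)^{-1}\hat\theta$ then has the required error, after rescaling $\gamma$ by a constant.

We use three simple facts. First, unit-covariance Gaussians with means $\mu,\mu'$ are within total variation distance $\|\mu-\mu'\|/2$. Second, the disclosure is at most the entropy of $T$ given $r$, $\omega$ and the user's coins, so it suffices to bound the expected description length of the analyst's messages. Third, every real vector sent by the user can be rounded to an arbitrarily fine grid. This is post-processing, costs no disclosure, and changes the error bounds below by arbitrarily little. We leave this rounding implicit.

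\head{Quantized Biases.}
The analyst rounds the entries of $B$ to multiples of $\eps\gamma/(k\sqrt n)$, and sends the result $\tilde B$. This takes $O(\log\frac n{\eps\gamma})$ bits per entry in expectation. The user returns $y=r-\tilde Ba$, and $\hat\theta=Q^\sT y$. Privacy and \eqref{eq:goal} follow from $\|(B-\tilde B)a\|\le\eps\gamma/2$.

\head{Quantized Latent Profiles.}
By a volume argument, the unit ball of the operator norm on $\R^{n\times d}$ has a $\gamma$-net of size $(3/\gamma)^{nd}$. The analyst sends a net point $\tilde Q$ within $\gamma$ of $Q$. It also sends the $d\times k$ matrix $A$ obtained by rounding $\tilde Q^\sT B$ as above. The user returns $y=\tilde Q^\sT r-Aa$, and $\hat\theta=(\tilde Q^\sT Q)^{-1}y$. The mean of $y$ is within $\eps\gamma/2$ of $\tilde Q^\sT Q\theta$. The singular values of $\tilde Q$ and of $\tilde Q^\sT Q$ lie in $[1-\gamma,1+\gamma]$. Privacy and \eqref{eq:goal} again follow.

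\head{A Lookup Among Decoys.}
The third protocol uses a subroutine in which the user reads one entry of a huge table held by the analyst. It adapts interactive hashing \cite{novy} to a nonuniform distribution that only the analyst knows. As in the privacy blanket of \cite{blanket}, the true input is concealed among independent decoys.

Let $\Omega$ be countable, and let $M,N,F,S$ be public positive integers. The user holds $u\in\Omega$. The analyst holds a table $f:\Omega\to\{0,1\}^S$ and a positive probability mass function $w$ on $\Omega$. Define
\[
h(u')=\max\{0,\lfloor-\log_2(Mw(u'))\rfloor\},\quad\text{so that}\quad2^{-h}\le2Mw,\quad2^h-1\le\frac1{Mw}.
\]
Public coins assign to each $u'\in\Omega$ an $N$-bit \emph{hash} and an $F$-bit \emph{fingerprint}, all uniform and independent. The parties proceed as follows.
\begin{enumerate}
\item The user sends a stream of $N$ bits, one at a time. Initially these are the bits of the hash of $u$.
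\item After $i$ bits, for $i=0,\dots,N$, the analyst finds every $u'$ with $h(u')=i$ whose hash agrees with the stream so far. It announces the fingerprint of each, together with $f(u')$.
\item When the user first hears her own fingerprint, she records the accompanying entry. She fills the rest of the stream with fresh random bits. If she never hears it, she records a default entry.
\end{enumerate}
In the \emph{ideal run}, she instead switches after exactly $\bar h(u)=\min\{h(u),N\}$ bits, and records $f(u)$. In either run, the announcements are determined by $w$, $f$, the public coins and the stream.

\begin{lemma}\label{lem:lookup}
The lookup has the following properties.
\begin{enumerate}
\item The announcements and their times have expected description length $O(M(S+F+\log N))$.
\item If $w(u)\geq2^{-N}$, the real and ideal runs agree with probability at least $1-2M2^{-F}$.
\item If $u\sim P$, the coins and stream of the ideal run are within total variation distance $\frac12\big(\frac1M\sum_uP(u)^2/w(u)\big)^{1/2}$ of the \emph{null law}, in which the stream is uniform and independent of the coins.
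\end{enumerate}
\end{lemma}

\begin{proof}
In either run, the hash of $u'\neq u$ has no effect on the first $h(u')$ bits of the stream. So $u'$ is announced with probability at most $2^{-h(u')}\le2Mw(u')$. There are thus at most $2M+1$ announcements in expectation, which proves the first statement.

If $w(u)\geq2^{-N}$, then $h(u)\le N$. The runs can then differ only if the ideal run announces another element with the fingerprint of $u$. The set announced in the ideal run is independent of the fingerprints, so a union bound gives the second statement.

The likelihood ratio of the ideal run to the null law is $\sum_uP(u)2^{\bar h(u)}\one_{E_u}$, where $E_u$ is the event that the hash of $u$ and the stream share their first $\bar h(u)$ bits. Under the null law these events are independent, with probabilities $2^{-\bar h(u)}$. The ratio therefore has mean one and variance $\sum_uP(u)^2(2^{\bar h(u)}-1)$. The Cauchy--Schwarz inequality gives the third statement.
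\end{proof}

\head{The Interactive Protocol.}
The analyst first sends the least positive integer $\bar b\geq\max_a\|Ba\|$. Let $J$ be the least integer with $2^{-J/2}\bar b\le\eps\gamma/8$, and set
\[
W_j=2^{j-1-J},\qquad m=\Big\lceil\frac{16dJ}{\eps\gamma}\Big\rceil,\qquad M=\Big\lceil e^32^k\Big(\frac{8mJ}{\eps}\Big)^2\Big\rceil.
\]
The user splits her ratings into independent noisy copies, by a standard device (see, e.g., \cite{fission}). Given weights $w_i$ that sum to one, she draws independent standard Gaussian vectors $\zeta_l$ and forms
\[
\rho_i=\sqrt{w_i}\,r+\zeta_i-\sqrt{w_i}\sum_l\sqrt{w_l}\,\zeta_l.
\]
These are independent, with laws $\cN(\sqrt{w_i}(Q\theta+Ba),\id)$. She makes one copy $\rho_0$ of weight $2^{-J}$, and $m$ copies of weight $W_j/m$ for each $j=1,\dots,J$. She sends $\rho_0$, and the analyst sets $\hat\theta=2^{J/2}Q^\sT\rho_0$.

Stage $j$ uses its $m$ copies, which we call $\rho_1,\dots,\rho_m$. For each type $a'$, the analyst computes $\mu_{a'}=\sqrt{W_j/m}\,(Q\hat\theta+Ba')$. Let $\Omega$ consist of pairs formed by a type and a cell of a cubic grid in $\R^n$, with cells of diameter $\delta$. Let $w$ be the law of a uniform type $a'$ paired with the cell of a sample from $\cN(\mu_{a'},\id)$. The table entry for $a'$ and the cell with center $y$ is $Q^\sT(y-\mu_{a'})$, projected onto the ball of radius $R$ and replaced by the nearest point of a $\delta$-net of that ball. We choose $R$ and $\delta$ below.

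The user performs an independent lookup for each copy, using her true type, and obtains entries $f_1,\dots,f_m$. With a fresh standard Gaussian $\zeta$, she sends
\[
Y=m^{-1/2}(f_1+\dots+f_m)+\sqrt\gamma\,\zeta,
\]
and the analyst adds $Y/(2\sqrt{W_j})$ to $\hat\theta$.

We first analyze the \emph{ideal protocol}, in which all lookups are ideal runs and $Y$ is computed from the exact values $f_i=Q^\sT(\rho_i-\mu_a)$.

\head{Accuracy of the Ideal Protocol.}
Given the past, the $f_i$ are independent with law $\cN(\Delta,\id)$, where $\Delta=\sqrt{W_j/m}\,(\theta-\hat\theta)$. So stage $j$ halves the error, and adds independent centered noise of covariance $\frac{1+\gamma}{4W_j}\id$. The initial error has second moment at most $(2^J+\bar b^2)\id\preceq\frac{1+\gamma}{W_1}\id$. By induction, the second moment before stage $j$ is at most $\frac{1+\gamma}{W_j}\id$. As $W_{J+1}=1$, this gives \eqref{eq:goal}. By Markov's inequality, it also gives $\Pm(\|\Delta\|>1)\le2d/m\le\eps/(8J)$ at each stage.

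\head{Privacy of the Ideal Protocol.}
Fix a past for which $\|\Delta\|\le1$. We replace the $m$ lookups of the stage by the null law, one at a time. For the $i$th replacement, condition on $Y$ and on the other copies and lookups of the stage. This reveals $f_i+\cN(0,\nu\,\id)$, where $\nu=\gamma m\geq d$, and nothing else about $\rho_i$. The component of $\rho_i-\mu_a$ orthogonal to $Q$ remains standard Gaussian.

Let $P$ be the conditional law of the user's input to this lookup, and let $\phi$ be the standard Gaussian density on $\R^d$. Write $p$ for the joint, marginal and conditional densities of $f_i$ and its noisy version $y$. The Cauchy--Schwarz inequality on each grid cell gives
\begin{align*}
\E\sum_u\frac{P(u)^2}{w(u)}
&\le2^k\int\frac{p(f)^2}{\phi(f)}\int\frac{p(y\mid f)^2}{p(y)}\,dy\,df\\
&=2^k\int e^{\|\Delta\|^2}\phi(f-2\Delta)\Big(\frac{\nu+1}{\sqrt{\nu(\nu+2)}}\Big)^de^{\|f-\Delta\|^2/(\nu+2)}\,df\\
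&=2^k(1+1/\nu)^d\,e^{(1+1/\nu)\|\Delta\|^2}\le e^32^k.
\end{align*}
By Lemma~\ref{lem:lookup} and Jensen's inequality, each replacement moves the joint law by at most $\eps/(16mJ)$. After all $m$ replacements the law does not depend on $a$, because the law of $Y$ does not. So, given this past, the laws of the stage under two types are within $\eps/(8J)$.

The message $\rho_0$ contributes at most $\eps/8$, and so do the events $\|\Delta\|>1$ taken together. Coupling the two types stage by stage shows that the ideal protocol is $(3\eps/8)$-private.

\head{The Real Protocol.}
Take
\[
R=\frac{c_1nmJ2^J}{\eps\gamma},\qquad\delta=R^{-c_2},\qquad N=\lceil R^3\rceil,\qquad F=\lceil\log_2(2M/\delta)\rceil,
\]
where first $c_2$, and then $c_1$, is a sufficiently large absolute constant. In the ideal protocol, $\rho_i-\mu_a$ is Gaussian, with mean of norm at most one and covariance at most $3\,\id$. Hence $\|\rho_i-\mu_a\|\le R-1$ except with probability $\delta$. On this event, the table entry is within $2\delta$ of the exact value, and
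\[
w(u)\geq2^{-k}(\delta/\sqrt{2\pi n})^ne^{-R^2/2}\geq2^{-N}.
\]
Each lookup then agrees with its ideal run except with probability $\delta$. The table errors move $Y$ by at most $2\delta\sqrt m$, which costs at most $\delta\sqrt{m/\gamma}$ in total variation, owing to the noise $\sqrt\gamma\,\zeta$. So the real and ideal protocols can be coupled to give the same coins and transcript, except with probability
\[
J\big(2m+\sqrt{m/\gamma}\big)\delta\le R\delta\le\eps/4.
\]
The real protocol is therefore $\eps$-private.

All table entries have norm at most $R$. The error of the real protocol thus has fourth moment $R^{O(1)}$, with an exponent that does not depend on $c_2$. By the Cauchy--Schwarz inequality, a failure of the coupling adds at most $(R^{O(1)}\delta)^{1/2}\le\gamma$ to its second moment. Hence \eqref{eq:goal} holds.

Finally, there are $mJ$ lookups, with entries of $S=O(d\log R)$ bits. Both $J$ and $\log R$ are $O(\log\frac{n\bar b}{\eps\gamma})$. By Lemma~\ref{lem:lookup}, the analyst's messages have expected description length $2^k\poly(d,k,1/\eps,1/\gamma,\log(n\bar b))$. Under the Gaussian prior, each fixed moment of $\log\bar b$ is polylogarithmic in $n$, which proves the third bound.\qed

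\end{document}
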